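# Short Consistency Proofs for Logistic Gaussian Process Density Regression with Subspace Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of posterior consistency for the density regression model of Tokdar, Zhu and Ghosh (2010). Their theorem on recovery of the central subspace is proved directly and for every hyperprior. It needs only a positive covariate density, a correctly specified dimension, and a continuous true conditional density whose log ratio to the base density is integrable. Their $L_1$ consistency theorem is proved with this integrability as the only regularity assumption on the truth, for hyperpriors that satisfy an explicit tail condition. We show that the original entropy argument also requires a tail condition. The inverse chi-square hyperprior used in their computations violates both conditions, and $L_1$ consistency under that hyperprior is not proved here.

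**Keywords:** Posterior Consistency, Density Regression, Gaussian Process, Central Subspace, Kullback-Leibler Support

## 1 Introduction

The spLGP model of Tokdar, Zhu and Ghosh (2010), hereafter TZG, lets the density of a response $y$ depend nonparametrically on a few unknown linear combinations of covariates $\mathbf x$. Two theorems support it. The first says that the posterior of the conditional density is $L_1$ consistent. The second, deduced from the first, says that the posterior also finds the subspace spanned by the linear combinations.

The original proof verifies Kullback-Leibler support through four successive modifications of the true density, using five assumptions. It then appeals to Tokdar and Ghosh (2007) for an entropy bound and to Ghosal, Ghosh and Ramamoorthi (1999) for consistency. A further separation argument gives the subspace. Later work on related priors obtains convergence rates under smoothness assumptions, using the finer theory of rescaled Gaussian processes; see van der Vaart and van Zanten (2009), Tokdar (2011) and Kim et al. (2026). Odin, Bachoc and Lagnoux (2024) also recover a subspace, again by first estimating the density.

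We shorten each of the three steps. The Kullback-Leibler divergence is continuous in the model parameters, so a single truncation settles the support condition. A wrong subspace predicts a translation invariance that the truth lacks, and one bounded statistic detects this. The subspace theorem therefore needs neither an entropy bound nor the $L_1$ theorem. Finally, $L_1$ consistency follows by rounding the parameter at the observed covariates and applying Markov's inequality. The only information about the Gaussian process used in these proofs is its stationarity and an explicit power series.

Several ingredients are borrowed. The treatment of the posterior denominator and of bounded test statistics is due to Schwartz (1965). Bounding a likelihood ratio by its square root times the square root of its maximum is due to Walker and Hjort (2001); for versions on sieves, see Bariletto, Flores and Walker (2025) and Bariletto and Walker (2026). The power series appears in Steinwart, Hush and Scovel (2006), and Ghosal and Roy (2006) use a series to identify the support of a Gaussian process. Counting analytic functions by local coefficients goes back to Kolmogorov and Tikhomirov (1961). The observation that the truth varies in a direction ignored by a wrong subspace is in TZG, Lemma 6.2.

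The subspace theorem is proved here in full, under a subset of the assumptions of TZG and for any hyperprior. For the $L_1$ theorem we impose a tail condition on the hyperprior, which the printed statement does not list. This condition excludes the inverse chi-square specification in Section 2 of TZG, so we fall short of the printed statement when it is read with that specification. Proposition 3.3 shows that the original proof does not cover that case either, because the entropy condition it invokes fails there.

## 2 Model

Let $\mathcal B_d$ be the set of $p\times d$ matrices with linearly independent unit columns $\mathbf b_1,\dots,\mathbf b_d$, and let $\mathbf P_{\mathbf B}$ be the orthogonal projection onto the column space of $\mathbf B$. Fix a positive density $g_0$ on $\mathbb R$ with distribution function $G_0$. Fix increasing homeomorphisms $F_j:\mathbb R\to(-1,1)$, and put $\mathbf F(\mathbf z)=(F_j(z_j))_{j\le d}$. For $\mathbf B\in\mathcal B_d$ and a continuous function $W$ on $K=[-1,1]^d\times[0,1]$, the spLGP conditional density is

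$$p_{\mathbf B,W}(y\mid\mathbf x)=g_0(y)\,\frac{\exp W(\mathbf F(\mathbf B'\mathbf x),G_0(y))}{\int_0^1\exp W(\mathbf F(\mathbf B'\mathbf x),t)\,dt}.\tag{1}$$

The prior $\Pi$ takes $W(\mathbf v)=\tau Z(\boldsymbol\beta\circ\mathbf v)$, where $\circ$ is the coordinatewise product and $Z$ is a continuous centered Gaussian process on $\mathbb R^{d+1}$ with covariance $\exp(-\|\mathbf u-\tilde{\mathbf u}\|^2)$. The hyperparameters $\tau>0$ and $\boldsymbol\beta\in(0,\infty)^{d+1}$ have law $H$; our $\beta_{d+1}$ is the $\beta_y$ of TZG. The matrix $\mathbf B$ is uniform on $\mathcal B_d$, and $\mathbf B$, $(\tau,\boldsymbol\beta)$ and $Z$ are independent. We write $\theta=(\mathbf B,\tau,\boldsymbol\beta,Z)$ and denote (1) by $p_\theta$.

The observations $(\mathbf x_i,y_i)$ are independent with density $h_0(\mathbf x,y)=q(\mathbf x)p_0(y\mid\mathbf x)$. Here $p_0(y\mid\mathbf x)=f_0(\mathbf B_0'\mathbf x,y)$ for some $\mathbf B_0\in\mathcal B_d$ and some positive conditional density $f_0$. Put $h_\theta=qp_\theta$ and $\mathbf P_0=\mathbf P_{\mathbf B_0}$, and let $\mathbb E_0$ and $\mathbb E_\theta$ denote expectation under sampling from $h_0$ and $h_\theta$. The posterior is

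$$\Pi^{(n)}(A)=\frac{\int_A R_n\,d\Pi}{\int R_n\,d\Pi},\qquad R_n(\theta)=\prod_{i=1}^n\frac{p_\theta(y_i\mid\mathbf x_i)}{p_0(y_i\mid\mathbf x_i)}.$$

## 3 Posterior Consistency

We begin with the neighborhoods $L_\epsilon=\{\theta:\|h_\theta-h_0\|_1<\epsilon\}$.

**Theorem 3.1.** *Assume that*

1. *$\mathbb E_0\,|\log\{p_0(y\mid\mathbf x)/g_0(y)\}|<\infty$.*
2. *There are $c>0$ and sequences $\lambda_n\ge1$ and $m_n\ge\log n$, with $\lambda_nm_n^{d+2}=o(n)$, such that for all large $n$*

$$H\Big(\prod_{j=1}^{d+1}(1+\beta_j)>\lambda_n\ \text{ or }\ \log\tau>m_n\Big)\le e^{-cn}.$$

*Then $\Pi^{(n)}(L_\epsilon)\to1$ almost surely for every $\epsilon>0$.*

Assumption 1 is the fourth assumption of TZG, required only at $\mathbf B=\mathbf B_0$. Their other four assumptions are not needed. Assumption 2 holds if $\tau$ has tail $O(e^{-bv^r})$ and each $\beta_j$ has tail $O(e^{-bv^s})$, with $b,r>0$ and $s>d+1$. These are the tails required in Remark 1 of Ghosal and Roy (2006), to which TZG refer for their technical requirements.

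For the subspace, TZG use the operator norm distance $\rho_{\rm op}$ between projections, and also

$$\rho_{\rm trace}(\mathbf P_1,\mathbf P_2)=\{1-\operatorname{trace}(\mathbf P_1\mathbf P_2)/d\}^{1/2}=\|\mathbf P_1-\mathbf P_2\|_F/\sqrt{2d}.$$

As in their paper, $d$ must be *minimal*: $p_0(y\mid\mathbf x)$ cannot be written as a function of $y$ and a projection of $\mathbf x$ of rank less than $d$.

**Theorem 3.2.** *Let $H$ be arbitrary. Suppose that Assumption 1 holds, $f_0$ is continuous, $q>0$ on $\mathbb R^p$ and $d$ is minimal. Then, for $\rho=\rho_{\rm trace}$ or $\rho_{\rm op}$ and every $\delta>0$,*

$$\Pi^{(n)}\{\rho(\mathbf P_{\mathbf B},\mathbf P_0)<\delta\}\to1\quad\text{almost surely}.$$

*If $\hat{\mathbf B}_n$ minimizes $\operatorname{width}(\tilde{\mathbf B})=\int\rho_{\rm trace}(\mathbf P_{\mathbf B},\mathbf P_{\tilde{\mathbf B}})^2\,d\Pi^{(n)}$, then $\rho_{\rm trace}(\mathbf P_{\hat{\mathbf B}_n},\mathbf P_0)\to0$ almost surely.*

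The last result explains the presence of Assumption 2. It is not used to prove either theorem. The entropy condition of Ghosal et al. (1999), on which the original proof rests, implies the following.

> (E) For every $\delta>0$ there are $c,C>0$ such that, for all large $n$, some union of at most $e^{Cn}$ $L_1$ balls of radius $\delta$ contains $h_\theta$ with prior probability at least $1-e^{-cn}$.

**Proposition 3.3.** *Suppose that $q$ is bounded and supported in $\{\|\mathbf x\|\le A\}$, each $F_j$ is linear on $[-A,A]$, and $(\beta_1,\dots,\beta_d)$ is independent of $(\tau,\beta_{d+1})$. If (E) holds, then $H(\beta_1\cdots\beta_d>v)\le e^{-c'v}$ for some $c'>0$ and all large $v$.*

In this setting, the requirement that Assumption 2 places on $\beta_1\cdots\beta_d$, with $m_n$ of order $\log n$, is within logarithmic factors of what the original argument needs. In the computations of TZG, each $\beta_j$ with $j\le d$ is the length of a $\text{Normal}(0,\sigma^2\mathbf I_p)$ vector, and $\sigma^2$ is inverse chi-square. The product then has a polynomial tail, so (E) fails whatever $f_0$ may be.

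**Remark.** Theorem 2 of Ghosal et al. (1999) derives $L_1$ consistency from their entropy condition and Kullback-Leibler support. Lemma 4.1 below gives the latter for every $H$ under Assumption 1. It therefore replaces the support calculation of TZG for any further hyperprior whose entropy condition can be verified.

## 4 Discussion

The two theorems depend on different features of the prior. Recovery of the subspace uses only Kullback-Leibler support and the fact that $p_\theta$ depends on $\mathbf x$ through $\mathbf B'\mathbf x$. Its proof applies to any prior with these two properties, Gaussian or not.

Recovery of the density also needs protection against overfitting, which Assumption 2 provides. Proposition 3.3 does not show that heavy-tailed hyperpriors are inconsistent. It shows that a proof of their consistency cannot rest on (E).

## Appendix: Technical Details

Below, $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. For a multi-index $k\in\{0,1,\dots\}^{d+1}$, put $|k|=\sum_jk_j$ and

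$$\phi_k(\mathbf u)=e^{-\|\mathbf u\|^2}\prod_j\frac{(\sqrt2\,u_j)^{k_j}}{\sqrt{k_j!}}.$$

The exponential series gives $\sum_k\phi_k(\mathbf u)\phi_k(\tilde{\mathbf u})=e^{-\|\mathbf u-\tilde{\mathbf u}\|^2}$. Hence $Z$, and every translate of $Z$, has the law of

$$\sum_k\xi_k\phi_k,\qquad \xi_k\text{ independent Normal}(0,1).\tag{2}$$

Because of the factorials, $|\phi_k|+\|\nabla\phi_k\|\le C3^{-|k|}$ on any fixed bounded set. In particular, (2) almost surely converges uniformly on bounded sets.

We also use a consequence of Markov's inequality and the Borel-Cantelli lemma:

$$U_n\ge0,\quad \mathbb E_0U_n\le a_n\quad\Longrightarrow\quad U_n\le n^2a_n\ \text{ eventually, almost surely}.\tag{3}$$

**Lemma 4.1.** *Under Assumption 1, for any $H$ and $\delta>0$, we have $\Pi\{\mathrm{KL}(h_0,h_\theta)<\delta\}>0$, and $e^{n\delta}\int R_n\,d\Pi\to\infty$ almost surely.*

*Proof.* First, $(\mathbf B,W)$ has full support in $\mathcal B_d\times C(K)$. Indeed, given $(\tau,\boldsymbol\beta)$, finite combinations of the functions $\phi_k(\boldsymbol\beta\circ\mathbf v)$ are dense in $C(K)$ by the Weierstrass theorem. With positive probability, a sufficiently long partial sum of the series for $W$ is uniformly close to a given such combination and, independently, the remainder is uniformly small.

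Next, $\log(p_{\mathbf B,w}/g_0)$ is continuous in $(\mathbf B,w)$ and bounded in absolute value by $2\|w\|_\infty$. By dominated convergence,

$$\kappa(\mathbf B,w)=\mathbb E_0\log(p_0/g_0)-\mathbb E_0\log(p_{\mathbf B,w}/g_0)$$

is continuous. Since $\mathrm{KL}(h_0,h_\theta)=\kappa(\mathbf B,W)$, the first claim follows once the open set $\{\kappa<\delta\}$ is shown to be nonempty.

Put $(\mathbf s,t)=(\mathbf F(\mathbf B_0'\mathbf x),G_0(y))$, and let $\mu$ be the product of the law of $\mathbf s$ and Lebesgue measure on $[0,1]$. The ratio $r=p_0/g_0$, viewed as a function of $(\mathbf s,t)$, is the $\mu$-density of $(\mathbf s,t)$. Applying $\log a\le a-1$ to the normalizing integral in (1) gives

$$\kappa(\mathbf B_0,w)\le\int\{r(\log r-w)+e^w-r\}\,d\mu.\tag{4}$$

Take $w$ to be $\log r$ truncated to $[-M,M]$. The integrand tends to zero as $M\to\infty$, and it is dominated by the integrable function $r|\log r|+r+1$. So the right side of (4) is below $\delta$ for some $M$. This $w$ is a $\mu$-almost everywhere limit of continuous functions bounded by $M$. By bounded convergence, one of them also makes the right side less than $\delta$.

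Finally, by the strong law and Fubini's theorem, almost surely $e^{n\delta}R_n(\theta)\to\infty$ for $\Pi$-almost every $\theta$ with $\kappa<\delta$. Fatou's lemma gives the second claim. □

Consequently, $\Pi^{(n)}(A)\to0$ almost surely whenever $\int_AR_n\,d\Pi$ is almost surely exponentially small.

**Lemma 4.2.** *Under Assumption 2, there are sets $\Theta_n$ with $\Pi(\Theta_n^c)\le Ce^{-cn}$ and $\mathbb E_0\sup_{\Theta_n}R_n\le e^{o(n)}$.*

*Proof.* Write $m=m_n$, and take $n$ so large that $\lambda_n\le n\le e^m$. On the cube $Q=[-\frac12,\frac12]^{d+1}$, consider the compact class of functions

$$\mathcal A=\Big\{\sum_ka_k\phi_k:\ |a_k|\le e^{2m}2^{|k|}\text{ for all }k\Big\}.$$

Its members are $Ce^{2m}$-Lipschitz. Discard the terms with $|k|$ above a sufficiently large multiple of $m$, and round the remaining $O(m^{d+1})$ coefficients to multiples of $1/n$. This changes a member by $O(1/n)$ uniformly, and each rounded coefficient has $e^{O(m)}$ possible values. Thus $\mathcal A$ splits into $\exp O(m^{d+2})$ cells of uniform diameter $O(1/n)$.

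Let $\Theta_n$ consist of those $\theta$ for which $\prod_j(1+\beta_j)\le\lambda_n$, and $\tau Z(\mathbf a+\cdot)\in\mathcal A$ for every integer vector $\mathbf a$ with all $|a_j|\le\lceil\beta_j\rceil$. There are $O(\lambda_n)$ such vectors. The cubes $\mathbf a+Q$ form a box containing $\boldsymbol\beta\circ K$, and $\tau Z$ is $Ce^{2m}$-Lipschitz on this box. By Assumption 2 and (2),

$$\Pi(\Theta_n^c)\le e^{-cn}+C\lambda_n\sum_k\Pr(|\xi_k|>n2^{|k|})\le e^{-cn}+Cne^{-n^2/2}.$$

Now fix $\mathbf x_1,\dots,\mathbf x_n$ and put $\eta=e^{-4m}$. Label each $\theta\in\Theta_n$ by

1. the integers $\lceil\beta_j\rceil$ and $\lfloor\beta_j/\eta\rfloor$, for $j\le d+1$;
2. the cell containing $\tau Z(\mathbf a+\cdot)$, for each $\mathbf a$ as above;
3. the integers $\lfloor F_j(\mathbf b_j'\mathbf x_i)/\eta\rfloor$, for $i\le n$ and $j\le d$.

The first item has $e^{O(m)}$ possible values. Given the first, the second has $\exp O(\lambda_nm^{d+2})$.

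For each $j$, the third item is determined by the signs of the $M=O(n/\eta)$ affine functions $\mathbf b_j\mapsto\mathbf b_j'\mathbf x_i-F_j^{-1}(l\eta)$, where $l$ is an integer and $|l\eta|<1$. Any $M$ affine functions on $\mathbb R^p$ have at most $(2M+1)^p$ sign patterns. This follows by induction: a new hyperplane adds at most two patterns for each old pattern occurring on it, and $(2M-1)^p+2(2M-1)^{p-1}\le(2M+1)^p$. The third item therefore has $e^{O(m)}$ values. In all there are $e^{o(n)}$ labels, uniformly in the covariates.

For two parameters with the same label, the points $\boldsymbol\beta\circ(\mathbf F(\mathbf B'\mathbf x_i),t)$ differ by $O(\lambda_n\eta)$. The values $W(\mathbf F(\mathbf B'\mathbf x_i),t)$ therefore differ by $O(e^{2m}\lambda_n\eta+1/n)=O(1/n)$, uniformly in $i$ and $t$. By (1), the two values of $R_n$ differ by a bounded factor.

Choose one representative of each label, using only the covariates. Then $\sup_{\Theta_n}R_n$ is at most $C$ times the sum of $R_n$ over the representatives, and each summand has conditional mean one given the covariates. The supremum is measurable because $R_n$ is continuous on a separable parameter space. Taking expectations proves the lemma. □

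**Proof of Theorem 3.1.** For $\theta\notin L_\epsilon$, put $\alpha=\int\sqrt{h_\theta h_0}$. The Cauchy-Schwarz inequality gives $\epsilon^2\le4(1-\alpha^2)$, so $\mathbb E_0R_n^{1/2}=\alpha^n\le e^{-n\epsilon^2/8}$. Now

$$\int_{L_\epsilon^c}R_n\,d\Pi\le\int_{\Theta_n^c}R_n\,d\Pi+\Big(\sup_{\Theta_n}R_n\Big)^{1/2}\int_{L_\epsilon^c}R_n^{1/2}\,d\Pi .$$

On the right, the first integral, the supremum and the second integral have means at most $Ce^{-cn}$, $e^{o(n)}$ and $e^{-n\epsilon^2/8}$ respectively. Applying (3) to each shows that the left side is almost surely exponentially small. Lemma 4.1 completes the proof. □

**Proof of Theorem 3.2.** Fix an orthogonal projection $\mathbf P\ne\mathbf P_0$ of rank $d$. The function $p_0$ is invariant under translations of $\mathbf x$ by $\ker\mathbf P_0$. If it were also invariant under $\ker\mathbf P$, it would be invariant under the strictly larger space $\ker\mathbf P_0+\ker\mathbf P$, contrary to minimality. So for some $\mathbf v\in\ker\mathbf P$, the inequality

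$$p_0(y\mid\mathbf x)>p_0(y\mid\mathbf x+\mathbf v)$$

holds at some point. By continuity, it holds on a product $A\times J$ of a ball and an interval. Since $q>0$, we may shrink $A$ to a set of positive Lebesgue measure on which $q(\mathbf x)$ and $q(\mathbf x+\mathbf v)$ are bounded away from zero. Then

$$\psi(\mathbf x,y)=\frac{1_A(\mathbf x)-1_{A+\mathbf v}(\mathbf x)}{q(\mathbf x)}\,1_J(y)$$

is bounded, and $\mathbb E_0\psi=3\gamma$ for some $\gamma>0$.

Every $p_\theta$ is invariant under translation of $\mathbf x$ by $\mathbf v-\mathbf P_{\mathbf B}\mathbf v$. Hence

$$\mathbb E_\theta\psi=\int\{1_A(\mathbf x)-1_{A+\mathbf P_{\mathbf B}\mathbf v}(\mathbf x)\}\int_Jp_\theta(y\mid\mathbf x)\,dy\,d\mathbf x\le\|1_A-1_{A+\mathbf P_{\mathbf B}\mathbf v}\|_1 .$$

Translation is continuous in $L_1$, and $\mathbf P\mathbf v=0$. The right side is therefore at most $\gamma$ for all $\mathbf P_{\mathbf B}$ in some neighborhood $U$ of $\mathbf P$.

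Let $T_n$ be the indicator that $n^{-1}\sum_i\psi(\mathbf x_i,y_i)>2\gamma$. By the strong law, almost surely $T_n=1$ for all large $n$. By Hoeffding's inequality,

$$\mathbb E_0\Big[T_n\int_{\mathbf P_{\mathbf B}\in U}R_n\,d\Pi\Big]=\int_{\mathbf P_{\mathbf B}\in U}\mathbb E_\theta T_n\,d\Pi\le\exp\Big(-\frac{n\gamma^2}{2\|\psi\|_\infty^2}\Big).$$

So (3) and Lemma 4.1 give $\Pi^{(n)}(\mathbf P_{\mathbf B}\in U)\to0$ almost surely. Finitely many such neighborhoods cover the compact set $\{\mathbf P:\rho(\mathbf P,\mathbf P_0)\ge\delta\}$, which proves the first assertion.

Since $\rho_{\rm trace}\le1$, the first assertion gives $\operatorname{width}(\mathbf B_0)\to0$ almost surely. The second follows from the triangle inequality:

$$\rho_{\rm trace}(\mathbf P_{\hat{\mathbf B}_n},\mathbf P_0)^2\le2\operatorname{width}(\hat{\mathbf B}_n)+2\operatorname{width}(\mathbf B_0)\le4\operatorname{width}(\mathbf B_0).\qquad\square$$

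**Proof of Proposition 3.3.** Put $N=\beta_1\cdots\beta_d$. Obtain $\tilde\theta$ from $\theta$ by replacing $Z$ with an independent copy. By stationarity,

$$\Delta=\mathbb E\big(\|h_\theta-h_{\tilde\theta}\|_1\mid\mathbf B,\tau,\boldsymbol\beta\big)$$

is a positive function of $(\tau,\beta_{d+1})$ alone. Choose $\delta>0$ so that the event

$$\mathcal E=\{\det\mathbf B'\mathbf B\ge\tfrac12,\ \tau\le1/\delta,\ \Delta\ge4\delta\}$$

has positive probability. This event is independent of $N$, and on it the density of $\mathbf s=\mathbf F(\mathbf B'\mathbf x)$ is uniformly bounded.

Condition on $(\mathbf B,\tau,\boldsymbol\beta)\in\mathcal E$. For a fixed $g\in L_1$, view $\Phi=\|h_\theta-g\|_1$ as a function of the coefficients $(\xi_k)$ in (2). The triangle inequality gives $\mathbb E\Phi\ge\Delta/2\ge2\delta$.

Adding $(a_k)\in\ell_2$ to the coefficients adds $\zeta(\mathbf v)=\tau\sum_ka_k\phi_k(\boldsymbol\beta\circ\mathbf v)$ to $W$. Differentiating (1) along this perturbation shows that $\Phi$ changes by at most $2\mathbb E_{\mathbf s}\max_t|\zeta(\mathbf s,t)|$. Let $t(\mathbf s)$ be the smallest maximizer and $e(\mathbf s)$ the sign of $\zeta$ there. With $\tilde{\mathbf s}$ an independent copy of $\mathbf s$, the Cauchy-Schwarz inequality gives

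$$\begin{aligned}
\Big(\mathbb E_{\mathbf s}\max_t|\zeta(\mathbf s,t)|\Big)^2
&\le\tau^2\|a\|_2^2\sum_k\Big\{\mathbb E_{\mathbf s}\,e(\mathbf s)\,\phi_k\big(\boldsymbol\beta\circ(\mathbf s,t(\mathbf s))\big)\Big\}^2\\
&\le\tau^2\|a\|_2^2\;\mathbb E\exp\Big\{-\sum_{j\le d}\beta_j^2(s_j-\tilde s_j)^2\Big\}\le\frac{C\|a\|_2^2}{N}.
\end{aligned}$$

An $L$-Lipschitz function of independent standard normal variables falls at least $\delta$ below its mean with probability at most $e^{-\delta^2/(2L^2)}$ (Boucheron, Lugosi and Massart 2013, Theorem 5.6). Apply this to the partial sums of (2) and pass to the limit. It follows that every $L_1$ ball of radius $\delta$ has conditional probability at most $e^{-c_1N}$, for a constant $c_1>0$.

Now take $c$ and $C$ from (E). On $\mathcal E\cap\{c_1N>(C+1)n\}$, the union of balls in (E) has conditional probability at most $e^{-n}\le\frac12$. Therefore

$$\tfrac12\,\Pi(\mathcal E)\,H\{c_1N>(C+1)n\}\le e^{-cn}$$

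for all large $n$, which proves the claim. □
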